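# Exact minimax exponents for Epstein–Zin Euler equations with finite-valued, fading-memory fundamentals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the price–dividend ratio can be recovered from $T$ observations of fundamentals when no Markov state is assumed. Preferences are known, prices are finite, and discounted growth is not constant. Fundamentals take finitely many values, with conditional probabilities that are bounded away from zero and forget the past at a known geometric rate. For an Epstein–Zin parameter $\theta\neq1$ with $|\theta|\ge1$, the local minimax error at a typical history is $T^{-\gamma+o(1)}$, where $\gamma=\min\{\gamma_0,\gamma_1,\gamma_2,\dots\}$. Here $\gamma_0$ is the exponent of a one-step regression, and each other $\gamma_j$ is given by an explicit equation in state prices and probabilities. Under time-separable preferences only $\gamma_0$ and $\gamma_1$ enter. Every $\gamma_j$ with $j\ge1$ is the unique minimum in some economy. Thus a well-posed Euler equation need not inherit the regression rate, and two economies with identical fundamentals and state prices can have different rates.

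*JEL classification:* C14, C22, G12

*Keywords:* Euler equation; Recursive preferences; Price–dividend ratio; Infinite memory; Minimax rate

## 1. Introduction

The price–dividend (P/D) ratio implied by an asset pricing model depends on preferences and on the law of motion of fundamentals. Theory supplies the first and says little about the second. Cui, Hong and Li (2020) therefore solve the Euler equation directly from data. They observe that the equation is well posed, and they obtain the rate of an ordinary nonparametric regression. Their analysis uses time-separable preferences and a known Markov state, and it leaves recursive preferences open.

These two restrictions are connected. Recursive preferences are attractive largely because they give weight to faint, persistent predictability in growth (Bansal and Yaron, 2004). A short list of observed state variables is unlikely to capture such predictability. One would like to know what the data can reveal about prices when both restrictions are removed.

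Existing results do not settle this question. Christensen (2017) estimates recursive continuation values with a Markov state. Chen and Qi (2022) show that well-posed linear Bellman equations with a Markov state can be solved at regression rates. The closest results without an observed Markov state concern linear policy evaluation. Hu and Wager (2023) find a polynomial minimax rate determined by bounds on mixing and overlap, and Mehrabi and Wager (2024) obtain related rates from tail bounds on importance weights.

We answer the question for fundamentals with finitely many values, as in Mehra and Prescott (1985). Their conditional probabilities are bounded below and may depend on the entire past, with influence that fades geometrically. We find the exact local minimax exponent at every process in the interior of this class. The result covers Epstein–Zin preferences with $|\theta|\ge1$, provided discounted growth is not constant. It also covers continuation values under a unit elasticity of substitution.

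Under recursive preferences the exponent is the minimum of a sequence $\gamma_0,\gamma_1,\gamma_2,\dots$. The term $\gamma_0$ measures the difficulty of forecasting from the given history. The term $\gamma_1$ comes from future paths that are rare in the data but carry high state prices. For $j\ge2$, the term $\gamma_j$ comes from the $j$th moment of the news received along those paths. A recursive-utility investor prices this moment, but the data reveal it only through paths observed at least $j$ times. Every order $j$ can be decisive. Under time-separable preferences all orders $j\ge2$ drop out.

Our methods build on earlier work. Correcting a pilot estimate by multilinear statistics follows Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008). For the smooth functionals studied there, the benchmark rates come from the linear and quadratic terms. Our lower bound uses moment-matching priors, as in Lepski, Nemirovski and Spokoiny (1999). The new steps are a truncation rule that controls every term of the nonlinear solution, and a sign argument showing that the terms of a given order cannot cancel.

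Section 2 presents the model and the estimator. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. Proofs are in Appendix A and lemmas are in Appendix B.

## 2. Methodology

### 2.1. Model setup

We observe $X_1,\dots,X_T$ from a stationary process with values in a finite set $\mathcal X$. A *history* $x$ is a left-infinite sequence of symbols, and a *word* is a finite sequence. We write $|z|$ for the length of a word $z$, $xz$ for $x$ followed by $z$, and $x_{[k]}$ for the last $k$ symbols of $x$. Subwords always consist of consecutive symbols.

Let $g(y|x)$ be the probability that the next symbol is $y$. Let $P(z|x)$ and $P(z)$ be the conditional and stationary probabilities of $z$, with $P(\emptyset)=1$.

Consider an Epstein and Zin (1989) investor with discount factor $\beta$, risk aversion $\alpha$ and elasticity of substitution $\psi$. Put $\theta=(1-\alpha)/(1-1/\psi)$, assumed finite and nonzero. Let $m(y)$ be $\beta^\theta$ times gross consumption growth in state $y$ raised to the power $1-\alpha$. The P/D ratio $f$ of the consumption claim satisfies

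$$f(x)^\theta=\sum_y g(y|x)\,m(y)\,\{1+f(xy)\}^\theta. \tag{1}$$

The time-separable case is $\theta=1$. We study the more general equation

$$v(x)=\sum_y g(y|x)\,m(y)\,\Gamma(v(xy)). \tag{2}$$

**Assumption 2.1.** The functions $m:\mathcal X\to(0,\infty)$ and $\Gamma:(0,\infty)\to(0,\infty)$ are known. The function $\Gamma$ is infinitely differentiable, and $0<v\Gamma'(v)/\Gamma(v)<1$ for all $v$.

Equation (1) has this form with $v=f^\theta$ and $\Gamma(v)=(1+v^{1/\theta})^\theta$, whose elasticity is $f/(1+f)$. When $\psi=1$, a power of the utility–consumption ratio solves (2) with $\Gamma(v)=v^\beta$, $0<\beta<1$.

**Assumption 2.2.** For known $\rho\in(0,1)$ and $L<\infty$, the kernel $g$ belongs to the class $\mathcal G(\rho,L)$ defined by:

(i) $g\ge e^{-L}$;

(ii) $|\log g(y|x)-\log g(y|x')|\le L\rho^k$ whenever $x_{[k]}=x'_{[k]}$, for $k\ge0$;

(iii) Equation (2) has a solution with $|\log v|\le L$.

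Condition (iii) says that prices are finite. It also makes estimation of $v$ and of $f$ equivalent up to constants. Put $r=\log(1/\rho)$, and let $\kappa<1$ be the largest elasticity of $\Gamma$ on $\{|\log v|\le2L+1\}$. By Lemma B.1, Equation (2) is a contraction and is therefore well posed.

For a word $z=z_1\cdots z_k$, define

$$W(z|x)=P(z|x)\prod_{i=1}^k m(z_i)\,\Gamma'(v(xz_1\cdots z_i)),\qquad W(z)=\sup_xW(z|x).$$

In model (1), $W(z)$ is, up to bounded factors, the price of the dividend paid at the end of path $z$, per unit of current dividend. We call it the *state price* of $z$.

### 2.2. A two-stage estimation-based solution

Fix the history $x$ at which the solution is wanted. Set $\tau=\log T$ and

$$n=\Big\lceil\frac{\tau}{-\log\max(\kappa,\rho)}\Big\rceil,\quad k_0=\Big\lfloor\frac{\tau}{10(L+r)}\Big\rfloor,\quad R=\Big\lceil\frac{10(L+r)}{r}\Big\rceil,\quad N=\Big\lfloor\frac{T}{\tau^5}\Big\rfloor.$$

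From the sample take $R+1$ groups of $N$ windows. Each window has length $n$, and successive windows are separated by $\lceil\tau^2\rceil^2$ observations. For $i=0,\dots,R$, let $\hat P_i(w)$ be the fraction of windows in group $i$ that end in $w$.

Write $w^-$ for $w$ without its last symbol and ${}^-w$ for $w$ without its first. For a function $F$ of words, put

$$\nabla F(w)=F(w)-F(w^-)-F({}^-w)+F({}^-w^-)$$

if $|w|\ge2$, and $\nabla F(w)=F(w)-F(\emptyset)$ if $|w|=1$. Let $\phi=\nabla\log P$. Telescoping gives $\log P(w)=\sum_{u\subset w}\phi(u)$, where subwords are counted by position.

**First stage.** Set $\phi_0(w)=\nabla\log\hat P_0(w)$ if $|w|\le k_0$ and this is defined. Otherwise set $\phi_0(w)=0$. Define

$$\Delta=\phi-\phi_0,\qquad P_0(w)=\exp\sum_{u\subset w}\phi_0(u),\qquad D=\nabla(P/P_0),\qquad\hat D_i=\nabla(\hat P_i/P_0).$$

Since $P(w)/P_0(w)=\exp\sum_{u\subset w}\Delta(u)$,

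$$D(w)=\Delta(w)+\text{a known power series, of order at least two, in }\{\Delta(u):u\subset w\}. \tag{3}$$

For $s\in[0,1]$ and histories $x'$, put $G_s(x')=\exp\sum_{k=1}^n(\phi_0+s\Delta)(x'_{[k]})$ and

$$V_0=1,\qquad V_{i+1}(x';s)=\sum_yG_s(x'y)\,m(y)\,\Gamma(V_i(x'y;s)). \tag{4}$$

The pilot solution $V_n(x;0)$ is computable, while $V_n(x;1)$ is within $O(1/T)$ of $v(x)$.

**Second stage.** We estimate the Taylor expansion of $V_n(x;s)$ at $s=0$. Its terms are indexed by trees.

Take a rooted tree with at most $R$ leaves and height at most $n$. Extend it backwards by a *stem*, a path of $n$ nodes that ends at the root and carries the symbols $x_{[n]}$. The other nodes split into maximal unbranched paths, called *branches*. A *labelling* $\sigma$ assigns a symbol to each of these nodes. An *interval* $I$ is a run of at most $n$ consecutive nodes on a path from the start of the stem to a leaf. It carries a word $\sigma_I$.

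A *form of degree $j$* is an expression

$$F=\sum_\sigma H(\sigma)\prod_{i=1}^j\Delta(\sigma_{I_i}), \tag{5}$$

with coefficients $H$ computable from the first stage. Recursion (A.2) below expresses each Taylor coefficient as a sum of forms.

For nonempty $S\subset\{1,\dots,j\}$ and a tuple $\mathbf w=(w_i)_{i\in S}$ with $|w_i|=|I_i|$, define

$$H_S(\mathbf w)=\sum_{\sigma:\ \sigma_{I_i}=w_i,\ i\in S}|H(\sigma)|,\qquad Q_S(\mathbf w)=\prod_{i\in S}P_0(w_i),\qquad\varrho_S=\prod_{i\in S}\rho^{|I_i|}.$$

Among the sets $B=\{\mathbf w:H_S/Q_S\le\text{constant}\}$, let $B_S$ minimize the computable bound

$$\mathcal E_S(B)=\varrho_S\sum_{\mathbf w\notin B}H_S(\mathbf w)+\Big(N^{-|S|}\sum_{\mathbf w\in B}\frac{H_S(\mathbf w)^2}{Q_S(\mathbf w)}\Big)^{1/2}. \tag{6}$$

A labelling is *kept* if $(\sigma_{I_i})_{i\in S}\in B_S$ for every $S$.

> **Algorithm 1.**
>
> 1. Compute $V_n(x;0)$. List the forms in its Taylor coefficients of orders $1,\dots,R$.
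> 2. For $j=1,\dots,R$ in turn, process each listed form $F$ of degree $j$:
>    - Compute $\hat F=\sum_{\sigma\text{ kept}}H(\sigma)\prod_{i=1}^j\hat D_i(\sigma_{I_i})$.
>    - Expand $\sum_{\sigma\text{ kept}}H(\sigma)\{\prod_i\Delta(\sigma_{I_i})-\prod_iD(\sigma_{I_i})\}$ using (3). Add the resulting forms of degrees $j+1,\dots,R$ to the list.
> 3. Return $\hat v(x)=V_n(x;0)+\sum_F\hat F$.

## 3. Large sample properties

### 3.1. The exact exponent

For $j\ge1$ and $0\le\gamma\le1/2$, define

$$S_k(j,\gamma)=\sum_{|z|=k}\big[W(z)P(z)^{-\gamma}\rho^{(j-2\gamma)k}\big]^{j/(j-\gamma)},\qquad\mathcal P_j(\gamma)=\lim_{k\to\infty}\frac1k\log S_k(j,\gamma),$$

and

$$\gamma_j=\max\{\gamma\in[0,1/2]:\mathcal P_j(\gamma)\le0\}. \tag{7}$$

By Lemma B.1, these numbers are well defined and positive, and $\gamma_j=1/2$ for $j\ge1+L/(2r)$.

**Assumption 3.1.** The kernel $g$ belongs to $\mathcal G(\rho,L_0)$ for some $L_0<L$. The function $m$ is not constant. The limit $h=-\lim_k k^{-1}\log P(x_{[k]})$ exists.

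By the Shannon–McMillan–Breiman theorem, the limit exists and equals the entropy rate for almost every $x$. Put

$$\gamma_0=\frac r{2r+h}.$$

This exponent balances the bias $\rho^k$ and the standard error $\{TP(x_{[k]})\}^{-1/2}$ of a one-step regression on $k$ lags.

**Assumption 3.2.** $(-1)^{d-1}\Gamma^{(d)}(v)>0$ for all $d\ge1$ and $v>0$.

This holds for $\Gamma(v)=v^\beta$. By Lemma B.3, it also holds in (1) whenever $|\theta|\ge1$ and $\theta\ne1$. The usual long-run risk values $\alpha=10$ and $\psi=1.5$ give $\theta=-27$.

Let $\mathcal N_\eta=\{g'\in\mathcal G(\rho,L):|\log(g'/g)|\le\eta\}$. The *local minimax exponent* $\gamma^*(g,x)$ is the supremum of those $\gamma$ for which some $\eta>0$ and some estimators $\tilde v_T$ satisfy

$$\sup_{g'\in\mathcal N_\eta}\Pr\nolimits_{g'}\big(|\tilde v_T-v_{g'}(x)|>T^{-\gamma}\big)\to0.$$

**Theorem 3.1** (*Exact exponent*). *Suppose Assumptions 2.1, 2.2 and 3.1 hold.*

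*(i) Under Assumption 3.2, $\gamma^*(g,x)=\min_{j\ge0}\gamma_j$.*

*(ii) If $\Gamma(v)=1+v$, then $\gamma^*(g,x)=\min\{\gamma_0,\gamma_1\}$.*

To see where (7) comes from, perturb the conditional probabilities after a set of words of length $k$. Use independent random amounts of size $\delta\approx\rho^k$, and compare two distributions of these amounts that first differ in their $j$th moment. Prices then differ by about $\delta^j\sum W(z)$. The information available to distinguish the two cases is about $\sum\{TP(z)\delta^2\}^j$. Formula (7) gives the largest price difference for which this information stays bounded.

### 3.2. Upper bounds

Let

$$\Xi=\max_u\ P(u)^{-\gamma}\rho^{(1-2\gamma)|u|},$$

where $u$ ranges over the subwords of $x_{[n]}$, including the empty word.

**Theorem 3.2** (*General preferences*). *Under Assumptions 2.1 and 2.2, there are $C$ and $T_0$, depending only on $(\mathcal X,m,\Gamma,\rho,L)$, such that Algorithm 1 satisfies*

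$$\Pr\nolimits_g\big(|\hat v(x)-v(x)|>(\log T)^C\,\Xi\,T^{-\gamma}\big)\le1/\log T$$

*for all $T\ge T_0$, all $g\in\mathcal G(\rho,L)$, all $x$, and all $0\le\gamma\le\min_{j\ge1}\gamma_j(g)$.*

Algorithm 1 does not use $h$ or any $\gamma_j$, so it adapts to them. Assumption 3.2 is not needed, so the bound holds for every $\theta\ne0$.

**Theorem 3.3** (*Time-separable preferences*). *Suppose Assumptions 2.1 and 2.2 hold with $\Gamma(v)=1+v$, and fix $\gamma\in(0,1/2]$. There is an estimator $\tilde v$, depending on $\gamma$, such that*

$$\Pr\nolimits_g\big(|\tilde v(x)-v(x)|>e^{C\sqrt{\log T}}\,\Xi\,T^{-\gamma}\big)\le1/\log T$$

*for large $T$, uniformly over $x$ and over $g\in\mathcal G(\rho,L)$ with $\gamma_1(g)\ge\gamma$.*

This second estimator uses linearity to avoid the need for repeated long paths. It combines a Mori–Zwanzig memory expansion (see Aristoff, Johnson and Perez, 2023) with block matching in the spirit of Carlstein et al. (1998).

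### 3.3. Lower bound

**Theorem 3.4** (*Local lower bound*). *In either case of Theorem 3.1, let $\bar\gamma$ be the stated minimum. For all $\eta,\epsilon>0$,*

$$\liminf_{T\to\infty}\ \inf_{\tilde v}\ \sup_{g'\in\mathcal N_\eta}\Pr\nolimits_{g'}\big(|\tilde v-v_{g'}(x)|>T^{-\bar\gamma-\epsilon}\big)\ge\frac12.$$

The bound applies even when the true process is independent over time. The difficulty arises because the econometrician cannot rule out nearby processes with memory.

## 4. Examples

Let the symbols be independent with probabilities $p(y)$. Then $f$ is constant, $W$ is multiplicative, and $\sum_yW(y)=f/(1+f)$. Condition $\mathcal P_j(\gamma)\le0$ becomes

$$\sum_y\big[W(y)\,p(y)^{-\gamma}\rho^{j-2\gamma}\big]^{j/(j-\gamma)}\le1. \tag{8}$$

For $j=1$ and $\rho=1$, equality in (8) is Kesten's (1973) equation for the tail index $1/(1-\gamma)$ of a perpetuity.

For each $\theta$, every positive vector $W$ with $\sum_yW(y)<1$ can occur. Choose $f$ with $f/(1+f)=\sum_yW(y)$ and set $m(y)=W(y)/\{p(y)\Gamma'(f^\theta)\}$. This reflects the observational equivalence of recursive and time-separable preferences under independent growth (Kocherlakota, 1990).

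**Proposition 4.1** (*Every order matters*). *Fix $\rho\in(0,1)$, $\theta\ne0$ and $j_0\ge1$. There is an economy with independent symbols and nonconstant $m$ in which, at almost every history, $\gamma_{j_0}<\gamma_j$ for all $j\ge0$ other than $j_0$.*

Take $j_0\ge2$, $|\theta|\ge1$ and $\theta\ne1$. By Theorem 3.1, this economy has a strictly smaller exponent than the time-separable economy with the same probabilities and state prices.

For a numerical illustration, let $\rho=0.97$. Take one normal state with $(p,W)=(0.983,0.77)$ and five observably distinct disaster states, each with $(p,W)=(0.0034,0.04)$. The P/D ratio is about 32, and (8) gives $\gamma_j>0.10$ for all $j\ge3$.

| Problem | Exponent |
|---|---|
| One-step regression | $\gamma_0\approx0.17$ |
| P/D ratio, $\theta=1$ | $\gamma_1\approx0.12$ |
| P/D ratio, $\theta>1$ or $\theta\le-1$ | $\gamma_2\approx0.09$ |

## 5. Conclusion

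For finite-valued fundamentals with geometrically fading memory, Euler equations can be solved from data at a polynomial rate without a Markov state. Well-posedness does not determine that rate. It depends on how state prices are spread over rare paths and, under recursive preferences, on how often those paths repeat.

Several questions remain. For $0<|\theta|<1$ we have an upper bound but have not shown that it is exact. We do not treat continuous fundamentals or unknown $\rho$. The estimators establish what is attainable, and they are not designed for samples of macroeconomic size.

## Appendix A. Proofs of theorems

The constants $c,C>0$ may change from line to line, and $\asymp$ denotes a ratio bounded above and below. They depend only on $(\mathcal X,m,\Gamma,\rho,L)$ and on fixed orders such as $j$. In Section A.4 they may also depend on $g$. Throughout, $T$ is large.

### A.1. Proof of Theorem 3.1

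Theorem 3.4 gives $\gamma^*\le\bar\gamma$. For the reverse inequality, fix $0<\gamma<\bar\gamma$.

For $g'\in\mathcal N_\eta$, contraction gives $|\log(v_{g'}/v_g)|\le\eta/(1-\kappa)$. Hence $P(z)$ and $W(z)$ change by factors of at most $Ce^{C\eta|z|}$. Lemma B.1(c) gives $\mathcal P_j(\gamma)<0$ for each $j\ge1$ in the stated minimum, and only finitely many $j$ need checking. Thus, for small $\eta$, these $j$ satisfy $\gamma_j(g')\ge\gamma$ throughout $\mathcal N_\eta$.

If a subword $u$ of $x_{[n]}$ is followed in $x$ by $d$ symbols, then under $g$,

$$P(u)\ge cP(x_{[d+|u|]})/P(x_{[d]})\ge e^{-h|u|-o(n)}.$$

Since $\gamma<\gamma_0$ and $n=O(\tau)$, we obtain $\Xi\le T^{C\eta+o(1)}$ on $\mathcal N_\eta$. Apply Theorem 3.2 or 3.3, and then let $\eta\downarrow0$ and $\gamma\uparrow\bar\gamma$. □

### A.2. Proof of Theorem 3.2

By Lemma B.1(d), we may treat the windows as independent at a total variation cost of $o(1/\tau)$.

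**Step 1: the pilot.** Let $|w|\ge2$ and let $y$ be its last symbol. Both $P(w)/P(w^-)$ and $P({}^-w)/P({}^-w^-)$ are averages of $g(y|x')$ over histories ending in ${}^-w^-$. Therefore $|\phi(w)|\le C\rho^{|w|}$.

Put $\varepsilon=\rho^{k_0}$, so that $\varepsilon\ge T^{-1/10}$ and $\varepsilon^R\le C/T$. Words with $|w|\le k_0$ have $P(w)\ge T^{-1/10}$. By Hoeffding's inequality, all of them satisfy $|\hat P_0(w)-P(w)|\le T^{-2/5}$ with probability $1-o(1/\tau)$. On this event,

$$|\Delta(w)|\le C\min\{\varepsilon,\rho^{|w|}\},\qquad P_0(w)\asymp P(w),\qquad|D(w)|\le1\qquad(|w|\le n). \tag{A.1}$$

We condition on such a pilot.

**Step 2: the expansion.** We have $|\log G_s(x'y)-\log g(y|x')|\le Cn\varepsilon$. At $s=1$, telescoping improves this bound to $C\rho^n$. Contraction gives

$$|\log V_i-\log v|\le\kappa^iL+Cn\varepsilon,\qquad|V_n(x;1)-v(x)|\le C/T.$$

Let $V_{i,q}$ be the $q$th Taylor coefficient of $V_i$ at a point $s\in[0,1]$. Put $\bar\Delta(x')=\sum_{k\le n}\Delta(x'_{[k]})$. For $q\ge1$, Equation (4) gives $V_{0,q}=0$ and

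$$V_{i+1,q}(x')=\sum_yG_s\,m(y)\,\Gamma'(V_i)\Big\{V_{i,q}+\sum{}^{*}\frac{\Gamma^{(d)}(V_i)}{b!\,d!\,\Gamma'(V_i)}\,\bar\Delta^b\,V_{i,q_1}\cdots V_{i,q_d}\Big\}. \tag{A.2}$$

Functions on the right are evaluated at $x'y$. The starred sum is over $b,d\ge0$ and $q_l\ge1$ with $b+q_1+\dots+q_d=q$ and $(b,d)\ne(0,1)$. In particular, every $q_l<q$.

Iterating the first term in braces produces a path $z$ of length at most $n$. Its weight is at most $W(z)\exp(C\sum_i\kappa^i+Cn^2\varepsilon)\le CW(z)$. At its end are $b$ factors $\bar\Delta$ and $d$ coefficients of lower order.

By induction on $q$, the coefficient $V_{n,q}(x)$ is a sum of at most $\tau^C$ expressions (5) of degree $q$. Their trees have at most $q$ leaves, and

$$|H(\sigma)|\le C\prod_{\text{branches }J}W(\sigma_J). \tag{A.3}$$

Lemma B.1(b) then gives $\sum_\sigma|H(\sigma)|\le C$. Taking $q=R+1$ bounds the Taylor remainder by $\tau^C\varepsilon^{R+1}\le\tau^C/T$.

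Processing a form creates at most $\tau^C$ forms of higher degree on the same tree, and they again satisfy (A.3). The terms of degree above $R$ that it omits total at most $C(n^2\varepsilon)^{R+1}$. There are at most $R$ generations, so the final list has at most $\tau^C$ forms. Consequently,

$$|\hat v(x)-v(x)|\le\frac{\tau^C}T+\sum_F\Big\{\Big|\sum_{\sigma\text{ not kept}}H(\sigma)\prod_i\Delta(\sigma_{I_i})\Big|+|\hat F-E\hat F|\Big\}. \tag{A.4}$$

**Step 3: the error of one form.** A labelling that is not kept fails the test for some $S$. By (A.1), the first term in braces is at most $C\sum_S\varrho_S\sum_{\mathbf w\notin B_S}H_S(\mathbf w)$.

For numbers $b(w)$ indexed by the words of a fixed length,

$$\operatorname{var}\Big(\sum_wb(w)\hat D_i(w)\Big)\le\frac CN\sum_w\frac{b(w)^2}{P(w)}. \tag{A.5}$$

To verify this, consider one of the deletion maps $\pi$ in the definition of $\nabla$. Its contribution has variance at most

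$$\frac CN\sum_u\frac{\{\sum_{w:\pi w=u}b(w)\}^2}{P(u)}.$$

Now use the Cauchy–Schwarz inequality and $\sum_{w:\pi w=u}P(w)=P(u)$.

Write $\hat D_i=D+(\hat D_i-D)$ and expand $\hat F-E\hat F$ according to the nonempty set $S$ of centered factors. These factors come from independent groups. The covariance matrix of their products is therefore the tensor product of matrices bounded as in (A.5). The coefficient of a tuple $\mathbf w$ is at most $H_S(\mathbf w)1\{\mathbf w\in B_S\}$ in absolute value, because $|D|\le1$.

It follows that the expression in braces in (A.4) has expectation at most $C\sum_S\mathcal E_S(B_S)$.

**Step 4: a bound valid for every tree.** Fix $S$, and put $s=|S|$ and $a=s/(s-\gamma)\in[1,2]$. We claim that

$$\sum_{\mathbf w}H_S(\mathbf w)^aQ_S(\mathbf w)^{1-a}\varrho_S^{2-a}\le C\,\Xi^a. \tag{A.6}$$

Cut the branches at the endpoints of the intervals $I_i$, $i\in S$. This gives a bounded number of segments. By Lemma B.1(b), the bound (A.3) and each $P(\sigma_{I_i})$ factor over these segments and the stem, up to constants.

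In $H_S$, the symbols of each uncovered segment are summed out, which contributes a bounded factor. The remaining sum in (A.6) is over labellings of the covered segments. A segment of length $k$ covered by $i\ge1$ of the intervals contributes

$$\sum_{|z|=k}W(z)^aP(z)^{i(1-a)}\rho^{i(2-a)k}=S_k(i,i\gamma/s)\le C,$$

because $i\gamma/s\le\gamma\le\gamma_i$.

Finally, each of the $s$ intervals meets the stem in a possibly empty subword $u$ of $x_{[n]}$. This contributes

$$P(u)^{1-a}\rho^{(2-a)|u|}\le\{P(u)^{-\gamma}\rho^{(1-2\gamma)|u|}\}^{a/s}\le\Xi^{a/s}.$$

Multiplying these bounds proves (A.6).

Lemma B.2 now gives $\mathcal E_S(B_S)\le C\Xi N^{-\gamma}$. By (A.4), the conditional mean absolute error is at most $\tau^C\Xi T^{-\gamma}$. Markov's inequality completes the proof. □

### A.3. Proof of Theorem 3.3

Here $v=f$ and $W(z)\asymp M(z)P(z)$, where $M(z)=\prod_im(z_i)$. Call a word of length $\ell=\lceil\sqrt\tau\rceil$ a *block*. Let $A_T$ denote a factor $e^{C\sqrt\tau}$, with $C$ allowed to change.

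**Step 1: a finite linear system.** For a function $u$ of histories, let $\operatorname{osc}_k(u)$ be its largest variation between histories with the same last $k$ symbols. Put $\|u\|=\sup|u|+\sup_k\rho^{-k}\operatorname{osc}_k(u)$.

For a block $b$, define $(\mathsf P_bu)(x')=P(b|x')u(x'b)$. Let $\mathsf E$ be stationary conditional expectation given the last block. The function $x'\mapsto(u-\mathsf Eu)(x'b)$ has norm at most $2\rho^\ell\|u\|$. Also $\|P(b|\cdot)\|\le CP(b)$. Hence $\|\mathsf P_b(I-\mathsf E)u\|\le C\rho^\ell P(b)\|u\|$.

For a sequence of blocks $z=b_1\cdots b_J$, define

$$K(z|\cdot)=\mathsf P_{b_1}(I-\mathsf E)\mathsf P_{b_2}\cdots(I-\mathsf E)\mathsf P_{b_J}1.$$

The preceding bound and Lemma B.1(b) give

$$\|K(z|\cdot)\|\le C^J\rho^{(J-1)\ell}P(z). \tag{A.7}$$

Below, conditioning on a word means averaging over histories that end in it. Insert $I=\mathsf E+(I-\mathsf E)$ between the factors of $\mathsf P_{b_1}\cdots\mathsf P_{b_J}1$ and split at the first $\mathsf E$:

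$$P(z|x')=K(z|x')+\sum_{i=1}^{J-1}K(b_1\cdots b_i|x')\,P(b_{i+1}\cdots b_J|b_i).$$

Let $M^+(z)\le A_TM(z)$ be the sum of $M$ over the prefixes of $z$ that end in its last block. Since $f(x')=\sum_zM^+(z)P(z|x')$, we obtain

$$f(x')=\sum_zK(z|x')\{M^+(z)+M(z)\bar f(b_J)\},\qquad\bar f=\mathsf Ef. \tag{A.8}$$

By (A.7) and Lemma B.1(b), $\sum_z|K(z|x')|M(z)\le1/2$. Terms with $|z|>n$ contribute at most $A_T/T$.

Averaging (A.8) given the last block yields a linear system for $\bar f$. It has at most $A_T$ unknowns, and its matrix has absolute row sums at most $1/2$. It therefore suffices to estimate at most $A_T$ sums of the types

$$\sum_{|z|=k}\chi(z)K(z|b)\quad\text{and}\quad\sum_{|z|=k}\chi(z)K(z|x),$$

where $k\le n$, $\chi$ is known, and $|\chi|\le A_TM$. The required errors are $A_TT^{-\gamma}$ and $A_T\Xi T^{-\gamma}$, respectively.

In the second type, replace $x$ by $x_{[n]}$ at a cost of $A_T/T$. Write $K(z|x_{[n]})=\sum_{d=0}^nK_d(z)$, where $K_0=K(\cdot|\emptyset)$ and $K_d=K(\cdot|x_{[d]})-K(\cdot|x_{[d-1]})$. By (A.7),

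$$|K_d(z)|\le A_T\rho^{d+k}P(z).$$

**Step 2: sampling.** Expanding the factors $I-\mathsf E$ writes $K(\cdot|w)$ as a signed sum of $2^{J-1}\le A_T$ probability laws, each bounded by $A_TP$. To draw from one of them, copy the continuation of an occurrence of $w$ up to the first $\mathsf E$. Then switch to a fresh occurrence of the block just copied, and continue in the same way.

Use three groups of $N$ separated windows of length $2n$, which may again be treated as independent. The first $n$ symbols of a window are used for matching and the rest as its continuation. For $K_d$, the first two groups supply starts from $x_{[d]}$ and $x_{[d-1]}$. The third supplies the switches, with a different window reserved for every draw, position and block.

Let $N'$ be the number of draws available. Conditionally on which windows match, the draws from each law are independent and have the required distribution. Chernoff's inequality gives $N'+1\ge TP(x_{[d]})/A_T$ for all $d$, with probability $1-o(1/\tau)$.

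**Step 3: truncation.** Apply Lemma B.2 with $s=1$, $H=MP$, $Q=P$, $\varrho=\rho^{d+k}$ and $A=\rho^{(1-2\gamma)d}$. Its hypothesis holds because $S_k(1,\gamma)\le C$. Its set $B$ is computable because $H/Q=M$ is known.

Discard the words outside $B$ and estimate the rest by sample means. If $N'=0$, use zero. In either case the conditional mean absolute error is at most $A_T\rho^{(1-2\gamma)d}(N'+1)^{-\gamma}$. On the event in Step 2, this is at most $A_T\Xi T^{-\gamma}$.

Sums of the first type are treated in the same way, with $d=0$ and $P(b)\ge1/A_T$. Their errors are at most $A_TT^{-\gamma}$. Apply Markov's inequality to the total error of each type. □

### A.4. Proof of Theorem 3.4

**Step 1: a direction that moves the price.** Suppose $m(y)\Gamma(v(x'y))$ did not depend on $y$ for any $x'$. It would then equal $v(x')$. Fix $y$. The map $m(y)\Gamma$ is nonexpansive in logarithms, and its $k$th iterate sends $v(x'y^k)$ to $v(x')$. By Lemma B.1(a), letting $k\to\infty$ shows that $v$ is constant. Then $m$ is constant, a contradiction.

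By continuity, there are a word $e$ and symbols $y_+,y_-$ such that

$$\zeta(x'):=m(y_+)\Gamma(v(x'y_+))-m(y_-)\Gamma(v(x'y_-))\ge c$$

whenever $x'$ ends in $e$.

**Step 2: perturbations.** Let $\mathcal C$ be a set of words of common length $K\asymp\tau$, all ending in $e$. Put $\bar\delta=\rho^K/\tau^2$. For $\delta\in[0,\bar\delta]^{\mathcal C}$, define $g_\delta$ by moving probability $\delta_\omega$ from $y_-$ to $y_+$ at histories ending in $\omega\in\mathcal C$.

Contraction gives a solution $v_\delta=ve^{O(\bar\delta)}$. The variation in Assumption 2.2(ii) is at most $L_0\rho^k+C\bar\delta$ for $k<K$, and at most $(1+C\bar\delta)L_0\rho^k$ for $k\ge K$. Thus $g_\delta\in\mathcal N_\eta$. For words of length at most $K$, both $P$ and $W$ change by bounded factors.

Define

$$(\mathcal Au)(x')=\sum_yg_\delta(y|x')\,m(y)\,\Gamma'(v_\delta(x'y))\,u(x'y),\qquad\mathcal R=\sum_{i\ge0}\mathcal A^i.$$

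Lemma B.1(b) gives $\|\mathcal A^i\|_\infty\le C\kappa^i$. By the implicit function theorem, $v_\delta$ is smooth in $\delta$. Let $1_\omega$ indicate the histories ending in $\omega$, and let $\zeta_\delta$ be $\zeta$ computed from $v_\delta$. Then

$$\partial v_\delta/\partial\delta_\omega=\mathcal R(1_\omega\zeta_\delta)\asymp U:=\mathcal R1_\omega. \tag{A.9}$$

When comparing sample laws, we start every process at time $-T$ from the history $x$. By Lemma B.1(d), this changes the law of $X_1,\dots,X_T$ by $o(1)$ in total variation, uniformly in $\delta$.

**Step 3: the exponent $\gamma_0$.** Let $d$ be the first integer with $TP(x_{[d]})\rho^{2d}\le1/\tau$, and take $\mathcal C=\{x_{[d]}e\}$. Then $\bar\delta=T^{-\gamma_0+o(1)}$ and $U(x)\ge cW(e)$. By (A.9), the choices $\delta=0$ and $\delta=\bar\delta$ give values $v_\delta(x)$ at least $c\bar\delta$ apart.

The Kullback–Leibler divergence between their sample laws is at most $C\bar\delta^2\{K+TP(x_{[d]})\}\to0$. This proves the theorem when $\bar\gamma=\gamma_0$.

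From now on suppose $\bar\gamma<\gamma_0$. Let $j\ge1$ be the smallest index attaining the stated minimum. Then $\gamma_j<1/2$, so $\mathcal P_j(\gamma_j)=0$. If $j\ge2$, Assumption 3.2 holds and $\gamma_j<\gamma_1$.

**Step 4: the words to perturb.** Put $a=j/(j-\gamma_j)$, $\lambda=T^{j/a}$, and

$$Z(z)=\frac{W(z)}{\{P(z)\rho^{|z|}\}^j},\qquad\mu(z)=\{P(z)\rho^{2|z|}\}^jZ(z)^a.$$

Lemma B.1 gives $\sum_{|z|=k}\mu(z)=S_k(j,\gamma_j)\asymp1$ and $\mu(zz')\asymp\mu(z)\mu(z')$.

At length $\bar k=\lceil C\tau\rceil$ with $C$ large, the words with $Z<\lambda$ have total $\mu$-mass at most $\rho^{2j\bar k}\lambda^a=o(1)$. Every other word has a shortest prefix with $Z\ge\lambda$. That prefix has $Z\le C\lambda$, since one symbol changes $Z$ by a bounded factor. The extensions of a prefix have total mass at most $C$ times its own.

Hence, for some $k\le\bar k$, there is a set $\mathcal Z$ of words of length $k$ on which $Z\asymp\lambda$ and $c/\tau\le\sum_{\mathcal Z}\mu\le C$. Necessarily $k\ge c\tau$. Substituting the definitions gives

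$$\sum_{z\in\mathcal Z}\{TP(z)\rho^{2k}\}^j\le C,\qquad\rho^{jk}\sum_{z\in\mathcal Z}W(z)\ge\frac c\tau\,T^{-\gamma_j}. \tag{A.10}$$

We add a short marker to control overlaps. Put $k'=k+|e|$, $k''=\lceil\log_2(2k'+2)\rceil$ and $K=k'+k''$. For each $z\in\mathcal Z$, choose a word $b_z$ of length $k''$ such that:

- (a) $b_z$ occurs in $\omega_z=b_zze$ only at the beginning;
- (b) $b_z$ does not occur in $x_{[K]}$.

Such a word exists. An occurrence at a given shift in $\{1,\dots,k'\}$ determines $b_z$ from right to left, so (a) excludes at most $k'$ choices. Condition (b) excludes at most $k'+1$.

Take $\mathcal C=\{\omega_z:z\in\mathcal Z\}$. By (a), two occurrences of the same $\omega_z$ end more than $k'$ periods apart. By (b), a path starting from $x$ needs more than $k'$ periods to complete $\omega_z$. Since $k''=O(\log\tau)$, we also have $\tau^{-C}\rho^k\le\bar\delta\le\tau^{-2}\rho^k$.

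**Step 5: the $j$th derivative has a fixed sign.** Fix $\omega=\omega_z$ and any $\delta$. For $i\ge k'$ we have $\mathcal A^i1_\omega\le C\kappa^{i-k'}W(z)$. Also $\mathcal A^K1_\omega\ge\tau^{-C}W(z)$ and $\mathcal RU=\sum_i(i+1)\mathcal A^i1_\omega$. These facts and (b) imply

$$\tau^{-C}W(z)\le U\le C,\qquad\mathcal RU\le\tau^CU,\qquad U(x)\le CW(z). \tag{A.11}$$

By (a), if $x'$ ends in $\omega$, then for every $y$,

$$U(x'y)\le C\kappa^{k'}\le T^{-c}. \tag{A.12}$$

Let $u_q=(q!)^{-1}\partial^qv_\delta/\partial\delta_\omega^q$. For $q\ge2$, differentiating (2) gives

$$u_q=\mathcal R(\mathcal AB_q+E_q),\qquad B_q=\sum_{d=2}^q\frac{\Gamma^{(d)}(v_\delta)}{d!\,\Gamma'(v_\delta)}\sum_{\substack{q_1+\dots+q_d=q\\q_l\ge1}}u_{q_1}\cdots u_{q_d}.$$

Here $E_q$ is $1_\omega$ times the Taylor coefficient of order $q-1$ of $\zeta_\delta$.

Put $\tilde u_q=(-1)^{q-1}u_q$. We show by induction, for $q\le j$, that

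$$|u_q|\le\tau^CU,\qquad\tilde u_q\ge-T^{-c}U.$$

The case $q=1$ is (A.9). For $q\ge2$, every term of $E_q(x')$ contains a factor $u_l(x'y_\pm)$ with $l<q$. Thus (A.12) gives $|E_q|\le T^{-c}1_\omega$.

By Assumption 3.2, $(-1)^{q-1}B_q$ is a sum of products $\tilde u_{q_1}\cdots\tilde u_{q_d}$ with positive coefficients, bounded above and below. Each product has absolute value at most $\tau^CU$. A negative product has a negative factor, so every product is at least $-T^{-c}U$. The term $d=q$ is at least $cu_1^q\ge c1_\omega$.

Using (A.11), we obtain $|u_q|\le\tau^CU$ and

$$\tilde u_q\ge c\,\mathcal R\mathcal A1_\omega-T^{-c}U.$$

This closes the induction. Since $1_\omega(x)=0$, we have $\mathcal R\mathcal A1_\omega(x)=U(x)$. Together with (A.9) for $j=1$, this gives, uniformly in $\delta$,

$$(-1)^{j-1}\frac{\partial^jv_\delta(x)}{\partial\delta_{\omega_z}^j}\ge\tau^{-C}W(z). \tag{A.13}$$

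**Step 6: two priors with separated prices.** Let $\pi_0$ and $\pi_1$ be the laws of $\bar\delta Y/j$, where $Y$ is binomial$(j,1/2)$ conditioned on $j-Y$ being even and odd, respectively. The mean value theorem for finite differences gives, for smooth real $\chi$,

$$\int\chi\,d(\pi_0-\pi_1)=2^{1-j}(\bar\delta/j)^j\chi^{(j)}(\delta')\quad\text{for some }\delta'\in[0,\bar\delta]. \tag{A.14}$$

Draw the coordinates of $\delta$ independently, all from $\pi_0$ or all from $\pi_1$. Change one coordinate at a time and apply (A.13), (A.14) and (A.10). The two prior means of $v_\delta(x)$ differ by at least

$$\tau^{-C}\bar\delta^j\sum_{\mathcal Z}W(z)\ge\tau^{-C}T^{-\gamma_j}. \tag{A.15}$$

For $j=1$ both priors are point masses. For $j\ge2$, the Efron–Stein inequality, (A.9) and (A.11) bound either prior variance by $C\sum_{\mathcal Z}\{\rho^kW(z)\}^2$. By (A.10), $P(z)\rho^{2k}\le C/T$ on $\mathcal Z$, so

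$$\rho^kW(z)\le CT^{-\gamma_1}\,W(z)P(z)^{-\gamma_1}\rho^{(1-2\gamma_1)k}.$$

Since $1/(1-\gamma_1)\le2$, the prior standard deviations are at most $CT^{-\gamma_1}S_k(1,\gamma_1)^{1-\gamma_1}\le CT^{-\gamma_1}$. This is negligible relative to (A.15), because $\gamma_1>\gamma_j$.

**Step 7: the mixtures cannot be distinguished.** Put $\vartheta=e^{-L}/2$. At each visit to $\omega$, toss a coin $\xi=\pm1$ with mean $\delta_\omega/\vartheta$. Then draw the next symbol from $g$ with probability $\vartheta\xi$ moved from $y_-$ to $y_+$. This generates $g_\delta$. Revealing the coins can only increase the divergence between the two mixtures.

Suppose coins $\xi_1,\dots,\xi_i$ have been tossed for $\omega$. The likelihood factors over $\omega$, so under prior $\pi$ the next coin has conditional mean

$$\frac{\int s\,\Phi(s)\,d\pi}{\int\Phi(s)\,d\pi},\qquad\Phi(s)=\prod_{l\le i}(1+s\xi_l),\qquad s=\delta_\omega/\vartheta.$$

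Let $A_i=|\sum_{l\le i}\xi_l|+\sqrt i+1$. We claim that the means under $\pi_0$ and $\pi_1$ differ by at most

$$C\bar\delta^jA_i^{j-1}1\{i\ge j-1\}. \tag{A.16}$$

There are three cases.

- If $i<j-1$, both integrands have degree below $j$. The means agree by (A.14).
- If $\bar\delta/\vartheta>1/(4A_i)$, the trivial bound $\bar\delta/\vartheta$ suffices.
- Otherwise, use $|\log\Phi(s)|\le1$ on the complex disc $|s|\le1/(2A_i)$. Cauchy's estimates give $|\Phi^{(j)}|\le CA_i^j$ and $|(s\Phi)^{(j)}|\le CA_i^{j-1}$ on $[0,\bar\delta/\vartheta]$. The denominators are at least $e^{-1}$, so (A.14) gives (A.16).

Let $N_\omega$ count the visits to $\omega$. We may toss $2T$ coins for each $\omega$ in advance. By Hoeffding's inequality, all $\omega$ and $i$ satisfy $A_i\le C(i\bar\delta+\tau\sqrt{i+1})$, outside an event of probability at most $T^Ce^{-\tau^2/2}$. The chain rule and (A.16) therefore bound the divergence by

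$$o(1)+C\bar\delta^{2j}\sum_\omega E\big[(\tau^{2j-2}N_\omega^j+\bar\delta^{2j-2}N_\omega^{2j-1})\,1\{N_\omega\ge j\}\big]. \tag{A.17}$$

By (a) and (b), different visits to $\omega_z$ contain disjoint copies of $z$, all generated after time $-T$. Each copy has conditional probability at most $CP(z)$. Thus the $q$th factorial moment of $N_{\omega_z}$ is at most $\{CTP(z)\}^q$. For $j\le q\le2j-1$, it follows that

$$E[N_{\omega_z}^q1\{N_{\omega_z}\ge j\}]\le C\{TP(z)\}^j+C\{TP(z)\}^q.$$

Since $TP(z)\bar\delta^2\le C$, (A.17) is at most

$$o(1)+C\tau^{2j-2}\sum_{\mathcal Z}\{TP(z)\bar\delta^2\}^j.$$

This tends to zero by (A.10) and $\bar\delta\le\tau^{-2}\rho^k$. Hence the two error probabilities of any test between the mixtures sum to at least $1-o(1)$.

Given an estimator, consider the test that selects the nearer prior mean. By Step 6 and Chebyshev's inequality, this test is correct whenever the estimation error is at most $T^{-\gamma_j-\epsilon}$, except on an event of prior probability $o(1)$. The theorem follows. □

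### A.5. Proof of Proposition 4.1

Take one normal state with $(p,W)=(1-\epsilon,w_0)$. Add $M$ disaster states, each with $(p,W)=(\epsilon/M,w_1/M)$, where $w_0+w_1<1$. For small $\epsilon$, $m$ is not constant.

Suppose first that $j_0\ge2$, and let $M\to\infty$. The exponent $\gamma_1>0$ does not depend on $M$, while $\gamma_0\log M\to r/\epsilon$. For fixed $j\ge2$ and $\gamma=s/\log M$, the left side of (8) tends to $\rho^j\{w_0+w_1e^{s(j-1)/j}\}$. Hence

$$\gamma_j\log M\to s_j:=\frac j{j-1}\log\frac{\rho^{-j}-w_0}{w_1}.$$

Choose $\log(1/w_1)=r\{(j_0-1)^2-1/2\}$. At $w_0=0$,

$$s_{j+1}-s_j=r\Big\{1-\frac{(j_0-1)^2+1/2}{j(j-1)}\Big\}.$$

This is negative for $j<j_0$ and positive for $j\ge j_0$. Thus $j_0$ is the unique minimizer, and it remains so for small $w_0>0$. Choose $\epsilon$ with $r/\epsilon>s_{j_0}$. The lower bound in Lemma B.1(c) excludes all $j$ beyond a fixed range, uniformly for large $M$. Taking $M$ large proves the claim.

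For $j_0=1$, take $M=1$ and let $\epsilon\to0$. Then $\gamma_0\to1/2$, and the same calculation gives

$$\gamma_j\log(1/\epsilon)\to\log\{(\rho^{-j}-w_0)/w_1\}.$$

This limit is strictly increasing in $j\ge1$. Large $j$ are excluded as before. □

## Appendix B. Lemmas with proofs

The first lemma collects bounded-distortion estimates of the kind in Bowen (1975).

**Lemma B.1.** *Under Assumptions 2.1 and 2.2, the following hold uniformly over $\mathcal G(\rho,L)$.*

*(a) The right side of (2) is a $\kappa$-contraction in the supremum distance between logarithms, on functions with $|\log v|\le2L+1$. Moreover, $|\log v(x)-\log v(x')|\le C\rho^k$ if $x_{[k]}=x'_{[k]}$.*

*(b) We have $P(z|x)\asymp P(z)$ and $P(zz')\asymp P(z)P(z')$. The same holds for $W$, and $\sum_{|z|=k}W(z)\le C\kappa^k$.*

*(c) The limit $\mathcal P_j$ exists, is continuous, and is negative on $[0,\gamma_j)$. For fixed $j$, $S_k(j,\gamma)\asymp e^{k\mathcal P_j(\gamma)}$. Also $\gamma_j>0$ and*

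$$\gamma_j\ge\min\Big\{\frac12,\frac{(j-1)r}{\log(1/\inf g)}\Big\}.$$

*(d) For two initial histories and any integer $G\ge1$, the laws of the process after time $G^2$ differ in total variation by at most $(1-c)^G+C\rho^G$. In particular, the stationary law is unique.*

**Proof.** (a) The elasticity bound gives the contraction. Let $o_k$ be the largest variation of $\log v$ between histories sharing their last $k$ symbols. Equation (2) gives $o_k\le L\rho^k+\kappa o_{k+1}$. Since $o_k$ is bounded, iteration proves the claim.

(b) Summing geometric series in Assumption 2.2(ii) and part (a) shows that $\log P(z|x)$ and $\log W(z|x)$ vary by at most $C\rho^k$ between histories sharing $k$ symbols. The bound is uniform in $z$. Taking $k=0$ gives the comparisons. Also

$$\sum_yW(y|x)v(xy)\le\kappa\sum_yg(y|x)m(y)\Gamma(v(xy))=\kappa v(x),$$

and iteration gives the last bound.

(c) With $a=j/(j-\gamma)$,

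$$S_k(j,\gamma)=\sum_{|z|=k}W(z)^aP(z)^{j(1-a)}\rho^{j(2-a)k}.$$

Part (b) gives $S_{k+k'}\asymp S_kS_{k'}$. Fekete's lemma, applied in both directions, gives the limit and the two-sided bound. The limit is finite and convex in $a\in\mathbb R$, and it is negative at $a=1$. This gives continuity, negativity on $[0,\gamma_j)$, and $\gamma_j>0$. Finally, since $a\ge1$,

$$S_k(j,\gamma)^{1/a}\le(\inf g)^{-\gamma k}\rho^{(j-1)k}\sum_{|z|=k}W(z),$$

which gives the lower bound on $\gamma_j$.

(d) Couple successive stretches of $G$ symbols maximally. By (b), each pair agrees with conditional probability at least $c$. After the first agreement, the laws of the two futures have likelihood ratio $e^{O(\rho^G)}$. □

**Lemma B.2.** *Let $H\ge0$ and $Q>0$ be functions on a finite set. Let $\varrho,A>0$, $s,N\ge1$, $0\le\gamma\le1/2$ and $a=s/(s-\gamma)$. Suppose $\sum H^aQ^{1-a}\varrho^{2-a}\le CA^a$. Then the set $B=\{H\le\lambda Q\varrho\}$, with $\lambda=AN^{s/a}$, satisfies*

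$$\varrho\sum_{B^c}H+\Big(N^{-s}\sum_B\frac{H^2}Q\Big)^{1/2}\le C'AN^{-\gamma}.$$

**Proof.** Since $1\le a\le2$, we have $\varrho\sum_{B^c}H\le CA^a\lambda^{1-a}$ and $\sum_BH^2/Q\le CA^a\lambda^{2-a}$. Substitute $\lambda$ and use $s(1-1/a)=\gamma$. □

**Lemma B.3.** *If $|\theta|\ge1$ and $\theta\ne1$, then $\Gamma(v)=(1+v^{1/\theta})^\theta$ satisfies Assumption 3.2.*

**Proof.** The function extends analytically to $\mathbb C\setminus(-\infty,0]$ and is positive on $(0,\infty)$. If $0<\arg v<\pi$, then $0<\theta\arg(1+v^{1/\theta})<\arg v$. Thus $\Gamma$ preserves the upper half-plane.

The Nevanlinna representation of such a function (Schilling, Song and Vondraček, 2012, Chapter 6) gives

$$\Gamma'(v)=b+\int_{[0,\infty)}(v+s)^{-2}\,\nu(ds),$$

with $b\ge0$ and a nonnegative measure $\nu$. Since $\Gamma$ is not affine, $\nu\ne0$. Differentiating under the integral proves the claim. □
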